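\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\supp}{support}
\DeclareMathOperator{\vol}{Vol}
\newcommand{\xh}{\widehat{x}}
\newcommand{\xa}{x^{\mathrm{APPR}}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of the statistical guarantees\\ for local graph clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local graph clustering method looks for the cluster around a seed node without reading the whole graph. Ha, Fountoulakis and Mahoney proved two guarantees for $\ell_1$-regularized PageRank under a local random model: its support contains the target cluster with a bounded volume of false positives, and under further conditions it equals the target cluster. We give a short, self-contained proof of both. We write down two vectors, each a multiple of an indicator plus a spike at the seed, and check by one matrix--vector product each that they lie below and above the optimal solution. This replaces the restricted problem, the Neumann series, the induction along the solution path, the population graph and the perturbation analysis of the original proof. No hypothesis is added, and the bound on the volume of the output improves by a factor $(1-\alpha)/(1+\alpha)$, where $\alpha$ is the teleportation parameter. The corresponding results for approximate personalized PageRank follow in a few more lines.
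\end{abstract}

\noindent\textbf{Keywords:} local graph clustering, PageRank, $\ell_1$-regularization, support recovery, comparison principle.

\section{Introduction}

A user of a large network often knows one member of a small community and wants to find the others. One standard method is $\ell_1$-regularized PageRank \citep{frs19}, which solves a convex problem determined by the known node, called the seed, and reports the support of the solution $\xh$. If the community $K$ is planted in a random graph, we can ask how close this support is to $K$.

\citet{hfm21} answered the question. For an explicit value of the regularization parameter, the support contains $K$ and has bounded volume outside $K$. If the boundary of $K$ is sparse, the seed has no outside neighbor, and the outside neighbors of $K$ have large enough degree, then the support is exactly $K$. Their proof reaches $\xh$ through two auxiliary optimization problems, one restricted to $K$ and one on the expected graph, and estimates the distance between the solutions of these problems.

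In this paper, we prove the same theorems without solving any optimization problem. To locate a support, it is enough to have a lower bound that is positive on $K$ and an upper bound that vanishes off $K$. Let $s$ be the seed and $N$ its set of neighbors in $K$. Suppose the degrees in $K$ lie between $d_-$ and $d_+$, and put $\beta=(1-\alpha)/(1+\alpha)$. Our two bounds come from the vectors
\begin{equation}\label{eq:uv}
u=\frac{1-\beta}{d_s}\,e_s+\frac{(1-\beta)\beta}{d_+^2}\,\ones_N,
\qquad
v=\frac{1-\beta}{d_s}\,e_s+\frac{\beta}{d_-^2}\,\ones_K .
\end{equation}
Under the respective hypotheses, substituting them into the optimality conditions gives $\xh\ge u+\varepsilon\ones_K$ for some $\varepsilon>0$, and $\xh\le v$. Both steps are deterministic. Probability is needed only to count neighbors and common neighbors, and the only probabilistic result we quote is Chernoff's inequality.

\subsection{Literature review}

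Local clustering was introduced by \citet{st13}. \citet{acl06} based it on approximate personalized PageRank (APPR), and \citet{gm14} and \citet{frs19} related that algorithm to $\ell_1$ regularization. The model and the recovery theorems studied here are due to \citet{hfm21}; we refer to the arXiv version of their paper. Recovery guarantees of a similar kind were later proved for a different method, flow diffusion, by \citet{yf23} and \citet{bfy23}. For $\ell_1$-regularized PageRank we know of no proof other than the original one.

The comparison principle we use is not new. It belongs to the least-element theory of complementarity problems with M-matrices \citep{cv72}, and applying such a principle to explicit functions is the classical method of barriers for elliptic equations. For PageRank, \citet[Proposition~2]{mwp23} give the comparison from below. \citet[Lemmas~5 and~6]{zhou26} gives the comparison from above, together with short proofs of non-negativity, monotonicity and the mass inequality. Both papers use these facts to design algorithms. We include proofs so that nothing has to be looked up.

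Several ideas come from \citet{hfm21}: counting paths of length two from the seed, bounding the volume by summing the optimality conditions, and choosing a seed with no outside neighbor. Also, $u$ is a flattened form of the two leading seed terms of their Neumann series, and $v$ has the shape of their population solution, with other coefficients. Our contribution is the observation that the vectors~\eqref{eq:uv} are barriers on the observed graph itself.

\subsection{Notation}

The graph is undirected, with node set $V$, $|V|=n$, and non-negative adjacency matrix $A$. The degree vector is $d=A\ones$, and $D=\operatorname{diag}(d)$. For $U\subseteq V$, we write $\ones_U$ for its indicator and $\vol(U)=\sum_{i\in U}d_i$. The vector $e_i$ is the indicator of node $i$. Inequalities between vectors hold coordinate by coordinate. Isolated nodes are given the value zero and ignored, so all degrees are positive. (On the events used below, no node of $K$ is isolated.) For $\alpha\in(0,1)$, we set
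\[
\beta=\frac{1-\alpha}{1+\alpha},\qquad
Q=\alpha D+\frac{1-\alpha}{2}(D-A)=\frac{\alpha}{1-\beta}\,(D-\beta A).
\]

\section{Local graph clustering through sub- and supersolutions}

This section recalls the optimization problem and states the two general facts we need about it. Theorems are proved in Appendix~\ref{app:thm}, and lemmas in Appendix~\ref{app:lem}.

\subsection{Background on $\ell_1$-regularized PageRank}

\begin{definition}[\textbf{$\ell_1$-regularized PageRank}]
For a seed $s\in V$ and $\rho>0$, the vector $\xh(\rho)$ is the minimizer over $\mathbb{R}^V$ of
\begin{equation}\label{eq:obj}
\tfrac12x^\top Qx-\alpha x_s+\rho\alpha\|Dx\|_1 .
\end{equation}
\end{definition}

The minimizer exists and is unique because $Q\succeq\alpha D\succ0$. As in \citet{acl06}, it is convenient to work with the \emph{residual}
\[
r(x)=e_s-\frac{Qx}{\alpha}=e_s-\frac{(D-\beta A)x}{1-\beta}.
\]
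Since $\ones^\top A=\ones^\top D=d^\top$, it satisfies
\begin{equation}\label{eq:mass}
\ones^\top r(x)=1-d^\top x .
\end{equation}

\subsection{Properties}

Call a vector $x\ge0$
\begin{itemize}
\item a \emph{$\rho$-subsolution} if $r_i(x)\ge\rho d_i$ for every $i\in\supp(x)$;
\item a \emph{$\rho$-supersolution} if $r_i(x)\le\rho d_i$ for every $i\in V$.
\end{itemize}
These are the two halves of the optimality conditions for~\eqref{eq:obj}.

\begin{lemma}[\textbf{Optimality conditions}]\label{lem:opt}
The vector $\xh=\xh(\rho)$ is non-negative, and it is both a $\rho$-subsolution and a $\rho$-supersolution. Moreover, $\rho\vol(\supp(\xh))\le1-d^\top\xh$.
\end{lemma}

Either half alone is enough to place a vector on one side of the optimum.

\begin{lemma}[\textbf{Comparison}]\label{lem:comp}
If $x$ is a $\rho$-subsolution and $y$ is a $\rho$-supersolution, then $x\le y$. In particular, $x\le\xh(\rho)\le y$, and $\xh(\rho)\le\xh(\rho')$ whenever $\rho\ge\rho'>0$.
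\end{lemma}

\subsection{Connection to approximate personalized PageRank}

APPR with tolerance $\rho$ starts from $x=0$. As long as some node has $r_i(x)\ge\rho d_i$, it picks any such node and adds $\alpha r_i(x)/d_i$ to $x_i$. We write $\xa(\rho)$ for the final vector.

\begin{theorem}[\textbf{APPR lies between two regularized solutions}]\label{thm:appr}
For every $\rho>0$ and every order of updates, APPR terminates, and
\[
\xh(\rho)\le\xa(\rho)\le\xh\big((1-\alpha)\rho/2\big).
\]
\end{theorem}

Taking supports gives the equivalence theorem of \citet{hfm21}. We use Theorem~\ref{thm:appr} only in Section~\ref{sec:appr}.

\section{Statistical guarantees under the random model}

\begin{definition}[\textbf{Local random model}; \citealp{hfm21}]
Fix $K\subset V$ of size $k$, with $2\le k<n$, and probabilities $p>0$ and $q$. Each pair of distinct nodes of $K$ is an edge with probability $p$. Each pair with exactly one node in $K$ is an edge with probability $q$. All these edges are independent and have weight one. The graph on $V\setminus K$ is arbitrary.
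\end{definition}

The expected degree of a node of $K$, and the share of it that lies within $K$, are
\[
\bar d=p(k-1)+q(n-k),\qquad \gamma=\frac{p(k-1)}{\bar d}.
\]
For $\delta\in(0,1)$, the regularization level of \citet{hfm21} is
\[
\rho(\delta)=\left(\frac{1-\alpha}{1+\alpha}\right)^2\left(\frac{1-\delta}{1+\delta}\right)^2\frac{\gamma p}{(1+\delta)\bar d^{\,2}},
\]
and their density condition is
\begin{equation}\label{eq:dense}
t:=c_0\,\delta^2(1-\delta)p^2k\ \ge\ \log k .
\end{equation}
They leave the universal constant $c_0$ unspecified. Here it can be any number in $(0,1/6]$.

\subsection{Recovery with bounded false positives}

The first theorem says that no node of the cluster is missed.

\begin{theorem}[\textbf{Full recovery}]\label{thm:full}
Assume~\eqref{eq:dense}. With probability at least $1-3e^{-t}$, for all seeds $s\in K$ and all $0<\rho\le\rho(\delta)$,
\[
K\subseteq\supp(\xh(\rho)).
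\]
\end{theorem}

The second limits what else is reported.

\begin{theorem}[\textbf{Bound on false positives}]\label{thm:fp}
Assume~\eqref{eq:dense}. With probability at least $1-3e^{-t}$, for all seeds $s\in K$ and all $\rho\ge\rho(\delta)$,
\[
\vol\big(\supp(\xh(\rho))\setminus K\big)\le(B-1)\vol(K),
\qquad
B=\frac{1+\alpha}{1-\alpha}\left(\frac{1+\delta}{1-\delta}\right)^3\frac1{\gamma^2}.
\]
\end{theorem}

The two theorems hold on the same event. The original statements concern one seed, have failure probability $6e^{-t}$, and have the square of $(1+\alpha)/(1-\alpha)$ in $B$, so they follow from ours. \citet{hfm21} suggested that this squared factor might come from their method of proof. Theorem~\ref{thm:fp} confirms this for one of the two powers.

\subsection{Exact recovery with no false positives}

Call a node of $K$ a \emph{good seed} if it has no neighbor outside $K$. We also use the degree condition
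\begin{equation}\label{eq:deg}
d_j\ge\frac{C_{\alpha,\delta}}{\gamma p}\quad\text{for every $j\notin K$ adjacent to $K$},
\qquad\text{where }\ C_{\alpha,\delta}=\frac{1+\alpha}{2\alpha}\cdot\frac{(1+\delta)^3}{(1-\delta)^4}.
\end{equation}

\begin{theorem}[\textbf{No false positives}]\label{thm:nofp}
Assume~\eqref{eq:dense}, let $q=c/n$ with $0<c\le k$, and put
\[
\eta=(1-e^{-c})^k+\frac{c^2k^2}{2n}.
\]
With probability at least $1-2e^{-t/p}-\eta$, a good seed exists and the following is true. If~\eqref{eq:deg} holds, then for all good seeds and all $\rho\ge\rho(\delta)$,
\[
\supp(\xh(\rho))\subseteq K .
\]
\end{theorem}

The original theorem takes $p,k,c$ fixed, with $k\ge2(c+3)$, $\delta\le0.1$ and $\alpha\in[0.1,0.9]$. It requires $d_j>C(0.5c+1)/(\gamma p)$ for a universal constant $C$. In its precise form, its failure probability is $6e^{-t/p}+(1-e^{-1.5c})^k+O(1/n)$. In that range we have $C_{\alpha,\delta}\le5.5\cdot1.1^3/0.9^4<12$ and $c^2k^2/(2n)=O(1/n)$. So Theorem~\ref{thm:nofp} implies the original with $C=12$, and the factor $0.5c+1$ is not needed.

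\begin{corollary}[\textbf{Exact recovery}]\label{cor:exact}
Under the hypotheses of Theorem~\ref{thm:nofp}, with probability at least $1-3e^{-t}-\eta$, a good seed exists, and~\eqref{eq:deg} implies $\supp(\xh(\rho(\delta)))=K$ for every good seed.
\end{corollary}

\subsection{Comparison with existing proofs}

For full recovery, \citet{hfm21} restrict~\eqref{eq:obj} to $K$ and expand the inverse of the restricted matrix in a Neumann series. They bound the series using two rounds of concentration, the second conditional on the first. They then pass to the unrestricted problem by an induction along the solution path. Here the deterministic part is the computation of $r(u)$ in~\eqref{eq:ru}, and the two rounds become one binomial tail bound.

The larger saving is in excluding false positives. The original proof solves the problem on the expected graph in closed form, finds two breakpoints of its solution path, and verifies that $\rho(\delta)$ lies between them. It then bounds the $\ell_\infty$ distance between the population solution and the restricted solution. This takes two coupled inequalities with six error terms, an $\ell_\infty$ lower bound for a submatrix of $Q$, and full recovery for the restricted problem. All of this is replaced by the computation of $r(v)$ in~\eqref{eq:rv}, which does not depend on full recovery.

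The later lemmas of \citet{mwp23} and \citet{zhou26} could be substituted into the original proof. They would shorten its arguments about the solution path, but the series, the population problem and the perturbation estimate would remain. Those steps are removed by the vectors~\eqref{eq:uv}.

\subsection{Approximate personalized PageRank on the random graph}\label{sec:appr}

The guarantees pass to APPR at the cost of a factor $2/(1-\alpha)$.

\begin{theorem}[\textbf{Recovery by APPR}]\label{thm:apprrec}
Assume~\eqref{eq:dense}, and let $U=\supp(\xa(\rho(\delta)))$. With probability at least $1-3e^{-t}$, for all seeds in $K$,
\[
K\subseteq U\quad\text{and}\quad\vol(U\setminus K)\le\Big(\frac{2B}{1-\alpha}-1\Big)\vol(K).
\]
Under the hypotheses of Theorem~\ref{thm:nofp}, with probability at least $1-3e^{-t}-\eta$, a good seed exists, and~\eqref{eq:deg} with $2C_{\alpha,\delta}/(1-\alpha)$ in place of $C_{\alpha,\delta}$ implies $U=K$ for every good seed.
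\end{theorem}

The second part assumes $q=c/n$. The corresponding statement in \citet{hfm21} does not list this assumption, but its proof uses it.

\section{Conclusion}

The recovery guarantees for $\ell_1$-regularized PageRank follow from comparing the solution with two explicit vectors. The proof also shows what each guarantee needs from the graph. Full recovery needs an upper bound on the degrees in $K$ and enough common neighbors with the seed. Excluding false positives needs a lower bound on the degrees in $K$, a good seed, and outside nodes that send only a small fraction of their edges into $K$. Lemmas~\ref{lem:lower} and~\ref{lem:upper} apply to any graph with these properties, random or not.

\appendix

\section{Auxiliary lemmas}

Throughout the appendices, $m_j=(A\ones_K)_j$ is the number of neighbors of node $j$ in $K$.

\subsection{Concentration lemmas}

In the random model, we take $d_\pm=(1\pm\delta)\bar d$ and $\kappa=(1-\delta)^2p^2k$. We use three events:
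\begin{itemize}
\item[$\Ev_1$:] every $i\in K$ satisfies $d_-\le d_i\le d_+$;
\item[$\Ev_2$:] every two distinct nodes of $K$ have at least $\kappa$ common neighbors in $K$;
\item[$\Ev_3$:] a good seed exists, and $m_j\le1$ for every $j\notin K$.
\end{itemize}

\begin{lemma}\label{lem:conc}
Under~\eqref{eq:dense}, $\PP(\Ev_1^c)\le2e^{-t/p}\le2e^{-t}$ and $\PP(\Ev_2^c)\le e^{-t}$.
\end{lemma}

\begin{lemma}\label{lem:cut}
If $q=c/n$ with $0<c\le k$, then $\PP(\Ev_3^c)\le\eta$.
\end{lemma}

\subsection{Two deterministic bounds on the support}

The next two lemmas hold for any graph in which the edges meeting $K$ have weight one, and for any positive numbers $d_-,d_+,\kappa$. As before, $s\in K$ is the seed and $N$ is its set of neighbors in $K$.

\begin{lemma}[\textbf{Lower barrier}]\label{lem:lower}
Suppose every node of $K$ has degree at most $d_+$ and at least $\kappa$ neighbors in $N$. If $0<\rho<\beta^2\kappa/d_+^3$, then
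\[
K\subseteq\supp(\xh(\rho))\quad\text{and}\quad\vol(\supp(\xh(\rho)))\le\beta/\rho .
\]
\end{lemma}

\begin{lemma}[\textbf{Upper barrier}]\label{lem:upper}
Suppose every node of $K$ has degree at least $d_-$, and $s$ is a good seed. If
\[
\rho d_j\ge\frac{\beta^2m_j}{(1-\beta)d_-^2}\quad\text{for every }j\notin K,
\]
then $\supp(\xh(\rho))\subseteq K$.
\end{lemma}

\section{Proofs of theorems}\label{app:thm}

\subsection{Proof of Theorem~\ref{thm:appr}}

Let $\rho'=(1-\alpha)\rho/2$. An update at $i$ subtracts $(r_i/d_i)Qe_i$ from the residual. We have $Q_{ji}\le0$ for $j\ne i$ and $Q_{ii}\le(1+\alpha)d_i/2$. So the other coordinates of the residual do not decrease, and the new $i$th coordinate is at least $(1-\alpha)r_i/2\ge\rho'd_i$. Hence every iterate is a $\rho'$-subsolution with non-negative residual.

By~\eqref{eq:mass}, every iterate has $d^\top x\le1$. Each update raises $d^\top x$ by at least $\alpha\rho\min_id_i$, so the algorithm stops. The stopping rule makes its output a $\rho$-supersolution. Lemma~\ref{lem:comp} gives both inequalities. \qed

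\subsection{Proof of Theorem~\ref{thm:full}}

By Lemma~\ref{lem:conc}, the event $\Ev_1\cap\Ev_2$ has probability at least $1-3e^{-t}$. On this event, take any $s\in K$. Every other node of $K$ has at least $\kappa$ neighbors in $N$. Thus $|N|\ge\kappa$, so $s$ has at least $\kappa$ neighbors in $N$ as well. Substituting $\gamma=p(k-1)/\bar d$ gives
\[
\rho(\delta)=\frac{k-1}{k}\cdot\frac{\beta^2\kappa}{d_+^3}<\frac{\beta^2\kappa}{d_+^3}.
\]
So Lemma~\ref{lem:lower} applies to every $0<\rho\le\rho(\delta)$. \qed

\subsection{Proof of Theorem~\ref{thm:fp}}

On the same event, Lemma~\ref{lem:lower} shows that $\supp(\xh(\rho(\delta)))$ contains $K$ and has volume at most
\begin{equation}\label{eq:B}
\frac{\beta}{\rho(\delta)}=B\,(k-1)\,d_-\le B\vol(K),
\end{equation}
where the equality uses $\bar d/p=(k-1)/\gamma$. Subtracting $\vol(K)$ proves the claim at $\rho=\rho(\delta)$. By Lemma~\ref{lem:comp}, the support can only shrink as $\rho$ increases. \qed

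\subsection{Proof of Theorem~\ref{thm:nofp} and Corollary~\ref{cor:exact}}

By Lemmas~\ref{lem:conc} and~\ref{lem:cut}, the event $\Ev_1\cap\Ev_3$ has probability at least $1-2e^{-t/p}-\eta$. On this event, we check the condition of Lemma~\ref{lem:upper} at each $j\notin K$. It is trivial if $m_j=0$. Otherwise $m_j=1$, and~\eqref{eq:deg} together with $1-\beta=2\alpha/(1+\alpha)$ gives
\begin{equation}\label{eq:C}
\rho d_j\ge\rho(\delta)\,\frac{C_{\alpha,\delta}}{\gamma p}=\frac{\beta^2}{(1-\beta)d_-^2}.
\end{equation}
This proves the theorem. On $\Ev_1\cap\Ev_2\cap\Ev_3$, the conclusion of Theorem~\ref{thm:full} also holds for every seed, which proves the corollary. \qed

\subsection{Proof of Theorem~\ref{thm:apprrec}}

Let $\rho'=(1-\alpha)\rho(\delta)/2$. On $\Ev_1\cap\Ev_2$, Theorems~\ref{thm:appr} and~\ref{thm:full} give $K\subseteq U\subseteq\supp(\xh(\rho'))$. By Lemma~\ref{lem:lower} and~\eqref{eq:B}, the last set has volume at most $\beta/\rho'\le2B\vol(K)/(1-\alpha)$. Under the stronger degree condition, \eqref{eq:C} holds with $\rho=\rho'$. So if $\Ev_3$ also occurs, Lemma~\ref{lem:upper} gives $\supp(\xh(\rho'))\subseteq K$ for every good seed. \qed

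\section{Proofs of lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:opt}}

The off-diagonal entries of $Q$ are non-positive, so replacing each $x_i$ by $|x_i|$ does not increase~\eqref{eq:obj}. By uniqueness, $\xh\ge0$. The first-order condition in coordinate $i$ says that $|r_i(\xh)|\le\rho d_i$, and that $r_i(\xh)=\rho d_i$ if $\xh_i>0$. Thus $\xh$ is both a subsolution and a supersolution. If $\xh_i=0$, then $(Q\xh)_i\le0$, so $r_i(\xh)\ge0$. Therefore $\ones^\top r(\xh)\ge\rho\vol(\supp(\xh))$, and~\eqref{eq:mass} gives the last claim. \qed

\subsection{Proof of Lemma~\ref{lem:comp}}

Suppose $h=x-y$ has a positive maximum, attained at $i$. Then $x_i>y_i\ge0$, so $r_i(x)\ge\rho d_i\ge r_i(y)$. But $(Ah)_i\le d_ih_i$, so
\[
r_i(y)-r_i(x)=\frac{d_ih_i-\beta(Ah)_i}{1-\beta}\ge d_ih_i>0,
\]
a contradiction. The other claims follow from Lemma~\ref{lem:opt}, since a $\rho'$-supersolution is also a $\rho$-supersolution when $\rho\ge\rho'$. \qed

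\subsection{Proof of Lemma~\ref{lem:conc}}

We use Chernoff's inequality \citep[Theorems~4.4 and~4.5]{mu05}: if $X$ is a sum of independent Bernoulli variables, $\mu=\mathbb{E}X$ and $0<\delta<1$, then
\[
\PP\{X\ge(1+\delta)\mu\}\le e^{-\delta^2\mu/3},\qquad
\PP\{X\le(1-\delta)\mu\}\le e^{-\delta^2\mu/2}.
\]
Condition~\eqref{eq:dense} gives $k\le e^t$ and $\delta k\ge6t\ge6\log2>2$. In particular, $k-2\ge(1-\delta)k$.

Each degree in $K$ is such a sum, with mean $\bar d\ge(1-\delta)pk$. Thus $\delta^2\bar d\ge6t/p$, and a union bound gives $\PP(\Ev_1^c)\le2ke^{-2t/p}\le2e^{-t/p}$.

For two distinct nodes of $K$, the number of common neighbors in $K$ is $\mathrm{Binomial}(k-2,p^2)$, with mean $\mu\ge(1-\delta)p^2k$. Thus $(1-\delta)\mu\ge\kappa$ and $\delta^2\mu\ge6t$, so $\PP(\Ev_2^c)\le k^2e^{-3t}\le e^{-t}$. \qed

\subsection{Proof of Lemma~\ref{lem:cut}}

The nodes of $K$ are good seeds independently. Since $c\le k<n$, each is good with probability
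\[
\Big(1-\frac cn\Big)^{n-k}=\Big(1+\frac c{n-c}\Big)^{-(n-k)}\ge e^{-c(n-k)/(n-c)}\ge e^{-c}.
\]
So the probability that none is good is at most $(1-e^{-c})^k$. The probability that some $j\notin K$ has at least two neighbors in $K$ is at most $n\binom k2q^2\le c^2k^2/(2n)$. \qed

\subsection{Proof of Lemma~\ref{lem:lower}}

For the vector $u$ in~\eqref{eq:uv},
\begin{equation}\label{eq:ru}
r(u)=\beta\left(\frac{Ae_s}{d_s}-\frac{D\ones_N}{d_+^2}\right)+\frac{\beta^2}{d_+^2}\,A\ones_N .
\end{equation}
The vector in parentheses is non-negative, because $1/d_s\ge d_i/d_+^2$ for $i\in N$. Hence
\[
r_i(u)\ge\beta^2\kappa/d_+^2>\rho d_i\quad\text{for every }i\in K.
\]
These inequalities are strict, so they also hold for $u+\varepsilon\ones_K$ when $\varepsilon>0$ is small. That vector has support $K$, so it is a $\rho$-subsolution. Lemma~\ref{lem:comp} gives $\xh(\rho)\ge u+\varepsilon\ones_K$, which proves the first claim. It also gives $d^\top\xh(\rho)\ge d_su_s\ge1-\beta$, so the second claim follows from Lemma~\ref{lem:opt}. \qed

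\subsection{Proof of Lemma~\ref{lem:upper}}

For the vector $v$ in~\eqref{eq:uv},
\begin{equation}\label{eq:rv}
r(v)=\frac{\beta}{d_s}\,Ae_s-\frac{\beta}{d_-^2}\cdot\frac{(D-\beta A)\ones_K}{1-\beta}.
\end{equation}
For $i\in K$, we have $((D-\beta A)\ones_K)_i=d_i-\beta m_i\ge(1-\beta)d_i$, so $r_i(v)\le\beta/d_s-\beta d_i/d_-^2\le0$. For $j\notin K$, we have $A_{js}=0$ because the seed is good, so
\[
r_j(v)=\frac{\beta^2m_j}{(1-\beta)d_-^2}\le\rho d_j .
\]
Thus $v$ is a $\rho$-supersolution, and Lemma~\ref{lem:comp} gives $0\le\xh(\rho)\le v$. Since $v$ vanishes off $K$, so does $\xh(\rho)$. \qed

\end{document}
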